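# The sharp threshold for estimation of dimensionality and canonical correlations in high dimensions under moment conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study canonical correlation analysis between $p$ and $q$ variables from $n$ independent, identically distributed observations, when $p/n\to c$ and $q/n\to d$. No distributional model is assumed. We require that standardized linear combinations of the variables have bounded moments of each order and kurtosis at most $3\kappa$, and that the dimensionality is at most $n^{1-\delta}$. For $\kappa(c+d)<1$, put
$$\tau=\left\{\frac{\kappa^2cd}{(1-\kappa c)(1-\kappa d)}\right\}^{1/4}.$$
We construct a criterion which estimates the dimensionality consistently for every fixed cutoff strictly between $\tau$ and the lower limit of the smallest nonzero canonical correlation. It also gives consistent estimators, free of tuning parameters, of the canonical correlations above $\tau$. These are $\sqrt n$-consistent when the dimensionality is bounded. The threshold is sharp: if $c,d>0$, no estimator distinguishes dimensionality zero from a single canonical correlation below $\tau$ with error probability tending to zero uniformly over the class.

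*AMS 2020 Mathematics Subject Classification.* 62H20, 62H12, 62C20, 60B20.

*Key words and phrases.* Canonical correlation analysis, Dimensionality, High-dimensional asymptotic framework, Kurtosis, Minimax threshold, Nonnormality.

## §1. Introduction

The dimensionality in CCA (canonical correlation analysis) is the number of nonzero population canonical correlations. Fujikoshi and Veitch (1979) proposed to estimate it by AIC and $C_p$, and Gunderson and Muirhead (1997) treated elliptical populations of fixed dimension. Fujikoshi (2017) gave conditions for the consistency of AIC, BIC and $C_p$ for normal populations, with $q$ fixed and $p/n\to c$. He left two problems: to remove normality, and to let both dimensions grow, so that
$$n\to\infty,\qquad p/n\to c,\qquad q/n\to d. \tag{1.1}$$

For normal populations under (1.1), Bao, Hu, Pan and Zhou (2019) showed that a canonical correlation $\rho$ produces an outlying sample root when $\rho^4>cd/\{(1-c)(1-d)\}$, and they estimated such correlations and their number. Below this value no test based on the sample roots is consistent (Johnstone and Onatski (2020)). Ma and Yang (2023) extended the outlier theory to linear transforms of independent variables. Bykhovskaya and Gorin (2023) allowed further departures from normality within a signal and noise model.

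These models exclude common forms of dependence. For example, uncorrelated variables may share a random scale, and this changes the limits of the sample roots. Recent local laws for dependent coordinates still require quadratic forms to concentrate (Fan, Ma, Paquette and Wang (2026)), which rules out a random scale. Under moment conditions alone, Chang and Kuchibhotla (2026) obtained $\sqrt n$-consistent estimators of precision matrix entries and regression coefficients, for dimensions of order $o(n/\log^2n)$.

This paper treats the two problems together without a model. We assume bounds on the moments of linear combinations and a dimensionality of at most $n^{1-\delta}$. Subject to this, the dependence within and between the two sets is arbitrary. We find the minimax threshold $\tau$ and give a procedure which attains it. A kurtosis bound $3\kappa$ turns out to move the threshold exactly as if a normal sample were reduced from size $n$ to $n/\kappa$.

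The procedure reweights the observations and counts the negative eigenvalues of a quadratic form. It draws on several earlier ideas. Niu, Liao, Ling and Mahoney (2025) removed the bias of an inverse sample matrix by weights formed from known population leverages, with a sample size exceeding the dimension by a logarithmic factor. Here the leverages are unknown and may exceed one. The equations by which we estimate them are of the kind found in $D$-optimal design and in ellipsoid fitting (Saunderson, Chandrasekaran, Parrilo and Willsky (2012)). Counting negative eigenvalues follows the Bethe Hessian method for graphs of Saade, Krzakala and Zdeborová (2014).

Section 2 defines the criterion and Section 3 states the results. Section 4 gives examples, and Section 5 discusses the remaining restrictions. All proofs of the theorems are in the Appendix.

## §2. The criterion for estimation of dimensionality

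Let $(x_i',y_i')'$, $i=1,\dots,n$, be a sample of $(x',y')'$, with $x:p\times1$ and $y:q\times1$. Denote the covariance matrix by $\Sigma$ and its blocks by $\Sigma_{11},\Sigma_{12},\Sigma_{22}$. Let $\rho_1\ge\rho_2\ge\cdots$ be the population canonical correlations and $j_*=\operatorname{rank}\Sigma_{12}$. We put $\rho_j=0$ for all $j>j_*$.

Let $X$ and $Y$ have rows $(1,x_i')$ and $(1,y_i')$. Let the columns of $K$ be an orthonormal basis of the residual space $\{f\in\mathbb R^n:X'f=0\}$. Define $v=(v_1,\dots,v_n)'$ as the maximizer of the concave function
$$\log\det\{K'\operatorname{diag}(v)K\}-\sum_{i=1}^nv_i \tag{2.1}$$
over those $v\in\mathbb R^n$ for which $K'\operatorname{diag}(v)K$ is positive definite. Negative $v_i$ are allowed. Define $w$ from $Y$ in the same way.

For $0<s<1$, consider the quadratic form
$$Q_s(f,g)=\sum_{i=1}^n\left\{f_i^2+g_i^2+2sf_ig_i-(1-s^2)(v_if_i^2+w_ig_i^2)\right\} \tag{2.2}$$
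on the space $\{(f,g):X'f=0,\ Y'g=0\}$. Writing $\operatorname{ind}$ for the number of negative eigenvalues, we define
$$\hat j(s)=\operatorname{ind}Q_s-(n-p-q-1),\qquad \hat\rho_j=\sup\{s\in(0,1):\hat j(s)\ge j\}. \tag{2.3}$$
The supremum of the empty set is $0$. If $X$ or $Y$ is not of full rank, or a unique maximizer does not exist, we set all the estimators to $0$.

The integer $\hat j(s)$ estimates the number of canonical correlations exceeding $s$. The estimators depend only on the column spaces of $X$ and $Y$, so they are invariant under nonsingular affine transformations of $x$ and of $y$.

## §3. High-dimensional properties

The population may change with $n$. Let $z$ denote $(x',y')'$ minus its mean, and fix $\kappa\ge1$. We use the following assumptions.

**A1** (The sample): The observations are independent and identically distributed, $\Sigma_{11}$ and $\Sigma_{22}$ are nonsingular, and $j_*\le n^{1-\delta}$ for a fixed $\delta>0$.

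**A2** (The moments): For every $r\ge2$ there is a constant $C_r$ such that $(\mathbb E|u'z|^r)^{1/r}\le C_r(u'\Sigma u)^{1/2}$ for all $u$.

**A3** (The kurtosis): There is a sequence $\varepsilon_n\to0$ such that, for all nonnegative definite $B$,
$$\mathbb E(z'Bz)^2\le\kappa(\operatorname{tr}B\Sigma)^2+n\varepsilon_n\operatorname{tr}\{(B\Sigma)^2\}.$$

**A4** (The asymptotic framework): (1.1) holds with $c,d\ge0$ and $\kappa(c+d)<1$.

Assumption A3 holds whenever every linear combination has kurtosis at most $3\kappa$. Indeed, for an independent $g\sim\mathrm N(0,B)$,
$$\mathbb E(z'Bz)^2=\tfrac13\mathbb E(g'z)^4\le\kappa\,\mathbb E(g'\Sigma g)^2=\kappa(\operatorname{tr}B\Sigma)^2+2\kappa\operatorname{tr}\{(B\Sigma)^2\}.$$

Put
$$\tau=\left\{\frac{\kappa^2cd}{(1-\kappa c)(1-\kappa d)}\right\}^{1/4}\quad\text{if }\kappa(c+d)<1,\qquad\tau=1\quad\text{otherwise}. \tag{3.1}$$
Under A4 we have $\tau<1$.

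**Theorem 3.1.** *Suppose that A1–A4 hold, and fix $s\in(\tau,1)$.*

1. $\Pr(\hat j(s)>j_*)\to0$.
2. *If $j_*=0$, or if $\liminf\rho_{j_*}>s$, then $\Pr(\hat j(s)=j_*)\to1$.*

**Theorem 3.2.** *Suppose that A1–A4 hold.*

1. *For every $s_0\in(\tau,1)$ and $\varepsilon>0$, with probability tending to one,*
$$\max_{j\ge1}\left|\max(\hat\rho_j,s_0)-\max(\rho_j,s_0)\right|\le n^{\varepsilon}\sqrt{(j_*+1)/n}.$$
2. *If $j_*$ is bounded and $\liminf\rho_j>\tau$, then $\hat\rho_j-\rho_j=O_p(n^{-1/2})$.*

These theorems hold along every sequence of populations satisfying the assumptions with given constants, and hence uniformly over such populations. Note that $\hat\rho_j$ involves neither $\kappa$ nor $s_0$.

For the converse, fix $\rho\in(0,1)$ and consider the populations
$$(x',y')'=\sqrt\kappa\,\zeta\,z_0,\qquad z_0\sim\mathrm N(0,\Sigma),\qquad\Pr(\zeta=1)=1-\Pr(\zeta=0)=1/\kappa, \tag{3.2}$$
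where $\zeta$ and $z_0$ are independent and $\Sigma$ is nonsingular. Let $\mathcal P_0$ consist of those with $j_*=0$, and $\mathcal P_1$ of those with $j_*=1$ and $\rho_1=\rho$. All these populations satisfy A1–A3, with $C_r=\sqrt{\kappa r}$ and with kurtosis $3\kappa$ in every direction.

**Theorem 3.3.** *Suppose that (1.1) holds with $c,d>0$, and let $0<\rho<\tau$. There is $\varepsilon>0$ such that, for all large $n$ and every estimator $\tilde j$,*
$$\max_{j=0,1}\ \sup_{P\in\mathcal P_j}\Pr\nolimits_P(\tilde j\ne j)\ge\varepsilon.$$
*In particular, no estimator of $\rho_1$ is uniformly consistent on $\mathcal P_0\cup\mathcal P_1$.*

Theorem 3.3 covers all estimators, whether invariant or not. Thus, for $c,d>0$, the number $\tau$ is the minimax threshold both for the dimensionality and for the canonical correlations.

## §4. Examples

**The normal case.** Suppose that the weights are replaced by the constants $v_i=1-c$ and $w_i=1-d$, which are their limits under normality. Then $Q_s$ splits along the principal vectors of the two residual spaces. The pair belonging to a sample canonical correlation $r_j$ contributes a negative eigenvalue exactly when
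$$r_j^2>s^{-2}\{c+(1-c)s^2\}\{d+(1-d)s^2\}.$$
At $s=\rho_j$ the right side is the outlier location of Bao et al. (2019).

**Independent components.** If $z$ is a linear transform of independent standardized variables with bounded moments of each order, A3 holds with $\kappa=1$. The criterion then reaches the normal threshold.

**A common random scale.** Consider (3.2) with $q$ fixed, $j_*=0$ and $0<\kappa c<1$, and compute the sample roots about the known mean. They are the roots of a normal sample of size about $n/\kappa$, so $r_j^2\to\kappa c$ by Lemma 6.1 of Fujikoshi (2017). AIC therefore selects the largest dimension $q$ if $-\log(1-\kappa c)>2c$, and $C_p$ does so if $\kappa/(1-\kappa c)>2$. Both inequalities hold when $\kappa\ge2$. On the other hand $\tau=0$ here, and $\hat j(s)$ is consistent for every fixed $s\in(0,1)$.

## §5. Concluding remarks

Under moment bounds and for $j_*\le n^{1-\delta}$, the least favorable distribution for high-dimensional CCA, as far as the threshold is concerned, is the scale mixture (3.2). No other dependence allowed by A2 and A3 raises the threshold further.

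Some restrictions remain. The cutoff in Theorem 3.1 must exceed $\tau$, so its choice needs an upper bound on $\kappa$. We assume moments of every order, whereas results for independent components need only a few. We have not treated $j_*$ proportional to $n$, the critical case $\rho=\tau$, or the limiting distribution of $\hat\rho_j$.

## §6. Appendix: The proofs of Theorems 3.1, 3.2 and 3.3

We write $|M|$ for the Euclidean (Frobenius) norm, $\|M\|$ for the operator norm, and $\|\xi\|_r=(\mathbb E|\xi|^r)^{1/r}$. Unless specified, $r\ge4$ is arbitrary. Constants $C$ may depend on $r$ but not on $n$.

An event holds *w.o.p.* (with overwhelming probability) if its complement has probability $O(n^{-D})$ for every $D$. We write $\xi\prec a$, or $\xi=O_\prec(a)$, if $|\xi|\le n^\varepsilon a$ w.o.p. for every $\varepsilon>0$. These bounds are uniform in the suppressed parameters, so polynomially many may be combined.

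We use four known facts.

* **(F1)** The inertia of a symmetric matrix is the sum of the inertias of a nonsingular diagonal block and of its Schur complement.
* **(F2)** If $B$ has full row rank $N$, then $\operatorname{ind}\begin{pmatrix}0&B\\B'&D\end{pmatrix}=N+\operatorname{ind}(D|_{\ker B})$.
* **(F3)** (Burkholder's inequality.) Let $\xi_k$ be adapted increments in a Euclidean space, and let $\mathbb E_k$ be the expectation given the past of $\xi_k$. With $C$ free of the dimension,
$$\Big\|\sum\xi_k\Big\|_r\le\sum\|\mathbb E_k\xi_k\|_r+C\Big(\sum\|\xi_k\|_r^2\Big)^{1/2}.$$
* **(F4)** (Junge and Xu (2003).) Put $\|M\|_{(r)}=\{\mathbb E\operatorname{tr}(M^2)^{r/2}\}^{1/r}$. For symmetric matrix martingale differences $d_k$, with $C$ free of the dimension,
$$\Big\|\sum d_k\Big\|_{(r)}\le C\Big\|\Big(\sum\mathbb E_kd_k^2\Big)^{1/2}\Big\|_{(r)}+C\Big(\sum\|d_k\|_{(r)}^r\Big)^{1/r}.$$

Lemma 6.1 treats the matrix behind $Q_s$ when the population leverages are known. Lemma 6.2 verifies its hypothesis above $\tau$, and Lemma 6.3 shows that (2.1) estimates the leverages.

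### A random matrix with known inertia

Let $U,U_1,\dots,U_n$ be independent and identically distributed matrices with $N\le n$ rows and one or two columns. Let $J=1$ or $J=\operatorname{diag}(1,-1)$ accordingly. For symmetric $M$ put
$$\Gamma=\mathbb E\,UJU',\qquad T(M)=\frac1n\mathbb E\,UJU'MUJU',\qquad \ell(M)=\frac1n(U'MU,\ \operatorname{tr}M).$$
Let $[M]_r$ be the $L^r$ norm of $\ell(M)$ with respect to $U$ alone. Define
$$L=\begin{pmatrix}I-\Gamma&n^{-1/2}(U_1,\dots,U_n)\\ n^{-1/2}(U_1,\dots,U_n)'&\bigoplus_i(U_i'U_i/n-J)\end{pmatrix},\qquad L^{-1}=\begin{pmatrix}G&F\\F'&-A\end{pmatrix}.$$
The blocks $F_i$ and $A_{ij}$ are indexed by the observations.

**Lemma 6.1.** *Suppose that, for a fixed $\varepsilon_0>0$, all $r$, all $u$ and all symmetric $M$,*
$$\|U'u\|_r\le C_r|u|,\qquad|T(M)|\le(1-\varepsilon_0)|M|. \tag{6.1}$$

1. *W.o.p., $L$ is nonsingular and $\operatorname{ind}L=n$. Moreover $\|L^{-1}\|\prec1$.*
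2. *For nonrandom unit vectors $u_1,u_2$, each of $u_1'(G-I)u_2$, $F_i'u_1$ and $A_{ii}-J$ agrees w.o.p. with a variable whose $L^r$ norms are $O(n^{-1/2})$.*
3. *If $\Xi$ is nonrandom with $h$ orthonormal columns, then $\|\Xi'(G-I)\Xi\|\prec\sqrt{h/n}$.*
4. *There is a symmetric $H$, depending only on $U_3,\dots,U_n$, such that $\|H\|\prec1$ and, for nonrandom symmetric $M$,*
$$A_{12}=-\tfrac1nJU_1'HU_2J+O_\prec(n^{-1}),\qquad[HMH-(\mathrm{Id}-T)^{-1}M]_2\prec n^{-1/2}\|M\|.$$

*Proof.* We add the observations one at a time, as in Srivastava and Vershynin (2013), while removing their expectation. The inverse then evolves almost as a martingale, as in the method of characteristics of von Soosten and Warzel (2019).

Let $B$ be nonrandom and let $f$ be a random matrix of the size of $J$, possibly depending on $U$. Minkowski's and Hölder's inequalities give
$$\begin{gathered}\|B'U\|_r\le C|B|,\qquad\|\mathbb E\,UfU'\|\le C\|f\|_2,\\ \|T(M)\|\le C[M]_2\le C|M|/\sqrt n,\qquad[B'MB]_r\le C\|M\||B|^2/n.\end{gathered} \tag{6.2}$$

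Fix $0<\gamma\le1/12$ and a real $t$ with $|t|\le n^{-6\gamma}$. Put $\omega=|t|+n^{-1/2}$. Starting from $G_0=I/(1+t)$, define
$$H_k=(I-G_k\Gamma/n)^{-1}G_k,\qquad W_k=\tfrac1nU_{k+1}'(H_k-I)U_{k+1}-tI,$$
$$G_{k+1}=H_k-\tfrac1nH_kU_{k+1}J_kU_{k+1}'H_k.$$
Here $J_k=(J+W_k)^{-1}$ if $\|W_k\|\le1/2$, and $J_k=J$ otherwise. We freeze the process at the first time $\sigma$ at which
$$[G_k-I]_4>n^{-5\gamma},\qquad\|G_k\|>n^\gamma,\qquad\text{or}\qquad|G_k|^2>2n/\varepsilon_0. \tag{6.3}$$

To see the meaning of this recursion, form $L_k$ from $L+tI$ by keeping only the first $k$ observations and replacing $\Gamma$ by $k\Gamma/n$. Suppose that $G_k$ is the upper left block of $L_k^{-1}$ and that $k<\sigma$. Subtracting $\Gamma/n$ continuously from the upper left block of $L_k$ meets no singular matrix, since $\|G_k\Gamma\|<n$. This preserves the inertia and changes $G_k$ into $H_k$.

Adjoining observation $k+1$ then gives the Schur complement $-(J+W_k)$. If $\|W_k\|\le1/2$, this adds exactly one negative eigenvalue, and the new upper left block of the inverse is $G_{k+1}$. We shall show that, w.o.p., $\sigma>n$ and all $\|W_k\|\le1/2$.

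For $k<\sigma$ we have $H_k^2\preceq4G_k^2$ and $\|H_k-G_k\|\le Cn^{2\gamma-1}$. The increment is
$$\Delta_k=G_{k+1}-G_k=\tfrac1nH_kY_kH_k,\qquad Y_k=\Gamma-\tfrac1n\Gamma G_k\Gamma-U_{k+1}J_kU_{k+1}'.$$
Let $\mathbb E_k$ condition on $U,U_1,\dots,U_k$. Put $\eta_k=[G_k-I]_4+\omega$, which is at most $3n^{-5\gamma}$ for $k<\sigma$. Since $\|J_k-J\|\le2\|W_k\|$, (6.2) gives
$$(\mathbb E_k|J_k-J|^4)^{1/4}+\|\mathbb E_kY_k\|\le C\eta_k,\qquad(\mathbb E_k|B_1'Y_kB_2|^r)^{1/r}\le C|B_1||B_2| \tag{6.4}$$
for matrices $B_1,B_2$ known at time $k$. The last bound also holds for $\operatorname{tr}B_1'Y_kB_2$. All increments below vanish for $k\ge\sigma$.

*Step 1: the first condition in (6.3).* Since $|H_k|^2\le Cn$, (6.2) and (6.4) give
$$\|\ell(\Delta_k)\|_r\le C/n,\qquad\|\mathbb E_k\ell(\Delta_k)\|_r\le C\|\eta_k\|_r/n.$$
By Jensen's inequality, $\|\eta_k\|_r\le\|\ell(G_k-I)\|_r+\omega$. Thus (F3) and Gronwall's inequality yield
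$$\|\ell(G_k-I)\|_r+\|\eta_k\|_r+\|W_k1_{k<\sigma}\|_r\le C\omega. \tag{6.5}$$

*Step 2: the second condition.* Let $d_k=\Delta_k-\mathbb E_k\Delta_k$. By (6.2) and (6.4),
$$\mathbb E_kd_k^2\preceq\frac{C|H_k|^2}{n^2}H_k^2\preceq\frac CnG_k^2,\qquad\|d_k\|_{(r)}\le C,\qquad\|\mathbb E_k\Delta_k\|_{(r)}\le\frac Cn\|G_k\|_{(r)}.$$
The last bound uses $\eta_k\|H_k\|\le C$. Hence (F4) gives $\|G_k\|_{(r)}^2\le Cn^{2/r}+Cn^{-1}\sum_{i<k}\|G_i\|_{(r)}^2$, and so
$$\|G_k\|_{(r)}\le Cn^{1/r}. \tag{6.6}$$

*Step 3: the third condition.* Let $\Phi_k=(\mathrm{Id}-kT/n)^{-1}$. By (6.1), $|\Phi_kM|\le|M|/\varepsilon_0$. The identity $\Phi_kM=M+(k/n)T\Phi_kM$ and (6.2) then give $\|\Phi_kM\|\le C\|M\|$.

Put $R_k(M)=G_kMG_k-\Phi_{k\wedge\sigma}M$, and let $\|M\|\le1$. The increment of $R_k(M)$ is
$$\Delta_kMG_k+G_kM\Delta_k+\Delta_kM\Delta_k-\tfrac1n\Phi_kT\Phi_{k+1}M.$$
By (6.4), its image under $\ell$ has $L^r$ norm at most $Cn^{4\gamma-1}$. Also by (6.4), in operator norm,
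$$\|\mathbb E_k\Delta_k\|\le Cn^{2\gamma-1}\eta_k,\qquad\mathbb E_kY_kM_1Y_k=nT(M_1)+O(n\eta_k\|M_1\|),$$
where $M_1=H_kMH_k$. Therefore, up to an error of operator norm $O(n^{4\gamma-1}\eta_k)$, the conditional mean of the increment is
$$\tfrac1n\{G_kT(G_kMG_k)G_k-\Phi_kT\Phi_kM\}=\tfrac1n\{G_kT(R_k(M))G_k+R_k(T\Phi_kM)\}.$$
By (6.2), $[G_kT(R_k(M))G_k]_r\le C[R_k(M)]_2$ and $\|T\Phi_kM\|\le C$. So (F3), (6.5) and Gronwall's inequality, applied to the supremum over $M$, give
$$\sup_{\|M\|\le1}\|\ell(R_k(M))\|_r\le Cn^{4\gamma}\omega\le Cn^{-2\gamma}. \tag{6.7}$$
Taking $M=I$ and using $\operatorname{tr}\Phi_k(I)\le n/\varepsilon_0$, we get $|G_k|^2\le2n/\varepsilon_0$ w.o.p.

*Step 4: part 1.* By (6.5)–(6.7) and Markov's inequality, w.o.p. $\sigma>n$ and all $\|W_k\|\le1/2$. Hence $L+tI$ is nonsingular with index $n$. Applying this with $t=\pm n^{-6\gamma}$ shows that $L$ has index $n$ and no eigenvalue in $[-n^{-6\gamma},n^{-6\gamma}]$. As $\gamma$ is arbitrarily small, part 1 follows.

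*Step 5: parts 2–4.* Take $t=0$. By (6.4),
$$\|\Delta_ku\|_r\le Cn^{-1/2}\|G_ku\|_r,\qquad|\mathbb E_k\Delta_ku|\le C|G_ku|/n.$$
So (F3) and Gronwall's inequality give $\|G_ku\|_r\le C|u|$. It follows that $\|u_1'\Delta_ku_2\|_r\le C/n$ and, by (6.5), $\|\mathbb E_ku_1'\Delta_ku_2\|_r\le Cn^{-3/2}$. Now (F3) proves the first claim of part 2.

Block inversion gives, w.o.p.,
$$F_n=n^{-1/2}H_{n-1}U_nJ_{n-1},\qquad A_{nn}=J_{n-1},$$
$$A_{n-1,n}=-\tfrac1nJ_{n-2}U_{n-1}'H_{n-2}(I-\Gamma G_{n-1}/n)^{-1}U_nJ_{n-1}.$$
The observations are exchangeable, so the first two formulas complete part 2.

For part 4, put observations 1 and 2 last, and let $H$ be the upper left block of $L_{n-2}^{-1}$. This matrix does not depend on $\gamma$ and equals $G_{n-2}$ w.o.p. The claims follow from the third formula, (6.5) and (6.7), since $\gamma$ is arbitrarily small.

For part 3, apply (F4) to $\Xi'd_k\Xi$. Its conditional second moment is at most $Chn^{4\gamma-2}I_h$, and $\|\Xi'd_k\Xi\|_{(r)}\le Chn^{2\gamma-1}$. The total drift has operator norm $O_\prec(n^{2\gamma-1/2})$. Taking $\gamma$ small and $r$ large proves the claim. $\square$

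### The role of the kurtosis

By invariance, we may standardize $x$ and $y$. Until the proof of Theorem 3.3, we also include the constant $1$ as the first coordinate of each. Then $\mathbb Exx'=I$ and $\mathbb Eyy'=I$, and $R=\mathbb Exy'$ has nonzero singular values $\rho_0=1,\rho_1,\dots,\rho_{j_*}$.

For $s\in(0,1]$, define $\theta\ge0$ by $\cosh2\theta=1/s$, and put
$$P_\theta=\begin{pmatrix}\cosh\theta&\sinh\theta\\-\cosh\theta&\sinh\theta\end{pmatrix},\qquad U(\theta)=\begin{pmatrix}x&0\\0&y\end{pmatrix}P_\theta.$$
For this choice of $U$,
$$P_\theta JP_\theta'=\begin{pmatrix}1&-1/s\\-1/s&1\end{pmatrix},\qquad I-\Gamma=\frac1s\begin{pmatrix}0&R\\R'&0\end{pmatrix}. \tag{6.8}$$

**Lemma 6.2.** *Assume A1–A4 and let $s_0\in(\tau,1)$. For large $n$, (6.1) holds for $U=U(\theta)$, uniformly in $s\in[s_0,1]$. It also holds for $U=x$ and for $U=y$.*

*Proof.* The moment condition follows from A2. The map $T$ is self-adjoint and preserves nonnegative definiteness. Splitting $M$ into its positive and negative parts shows that the norm of $T$ is the maximum of $\operatorname{tr}MT(M)$ over $M\succeq0$ with $|M|=1$.

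Fix such an $M$. Let $m_1,m_2$ be the traces of its diagonal blocks and $e_1,e_2$ their Euclidean norms. By continuity, we can choose $\alpha,\beta\ge0$ with
$$\alpha+\beta=2\theta,\qquad m_1\sinh2\alpha=m_2\sinh2\beta.$$
Put $u_1=(x'\cosh\alpha,\,-y'\cosh\beta)'$ and $u_2=(x'\sinh\alpha,\,y'\sinh\beta)'$. Then $UJU'=u_1u_1'-u_2u_2'$, so
$$n\operatorname{tr}MT(M)=\mathbb E(u_1'Mu_1)^2+\mathbb E(u_2'Mu_2)^2-2\mathbb E(u_1'Mu_2)^2.$$

We drop the last term and apply A3 to the other two. Each form $u_i'Mu_i$ is $O(\sqrt n)$ in $L^2$. The constant coordinates contribute $O(1)$ to it in $L^2$, and the off-diagonal block of $M$ contributes $O(|R|)=o(\sqrt n)$ to its mean. Hence
$$\begin{aligned}n\operatorname{tr}MT(M)&\le\kappa(m_1\cosh^2\alpha+m_2\cosh^2\beta)^2+\kappa(m_1\sinh^2\alpha+m_2\sinh^2\beta)^2+o(n)\\&=\kappa\left\{m_1^2+m_2^2+2s^{-2}m_1m_2+\tfrac12(m_1\sinh2\alpha-m_2\sinh2\beta)^2\right\}+o(n).\end{aligned}$$
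The last square vanishes by the choice of $\alpha$ and $\beta$.

Now $m_1\le e_1\sqrt{p+1}$, $m_2\le e_2\sqrt{q+1}$ and $e_1^2+e_2^2\le1$. So the norm of $T$ is at most $o(1)$ plus the largest eigenvalue of
$$\kappa\begin{pmatrix}c&s_0^{-2}\sqrt{cd}\\s_0^{-2}\sqrt{cd}&d\end{pmatrix}.$$
This eigenvalue is less than one exactly when $s_0>\tau$. For $U=x$ and $U=y$, A3 gives the bounds $\kappa c+o(1)$ and $\kappa d+o(1)$ in the same way. $\square$

### The weights

**Lemma 6.3.** *Assume A1–A4. On an event of probability tending to one, $X$ has full rank, (2.1) has a unique maximizer $v$, and the errors $\delta_i=v_i-(1-|x_i|^2/n)$ satisfy*
$$\max_i|\delta_i|\prec n^{-1/2},\qquad\sum_i\delta_i^2=O_p(1).$$
*The same holds for $Y$ and $w$.*

*Proof.* Apply Lemma 6.1 with $U=x$, for which $I-\Gamma=0$. Put $V_0=\operatorname{diag}(1-|x_i|^2/n)$. By part 1 and (F2), w.o.p. $X$ has full rank, $K'V_0K$ is positive definite, and
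$$A=K(K'V_0K)^{-1}K',\qquad\|A\|\prec1.$$
At $V_0$, the gradient of (2.1) has entries $g_i=A_{ii}-1$. The Hessian is $-A\circ A$, where $\circ$ is the entrywise product. By parts 2 and 4, we have $g_i\prec n^{-1/2}$, $|g|=O_p(1)$, and $A_{ij}\prec n^{-1/2}$ for $i\ne j$.

*Step 1: $A\circ A\succeq I/2$ with probability tending to one.* Let $B$ be $A\circ A$ with its diagonal set to zero. Let $b_i$ be its columns, and let $B_-\succeq0$ be its negative part. Then $|B|\prec1$ and $|b_i|\prec n^{-1/2}$.

In this step we replace $A$, $H$ and the versions of $A$ with observations deleted by zero whenever they are undefined or have norm above $n$. This changes nothing w.o.p., and it allows us to take expectations in $\prec$ bounds. By exchangeability,
$$-\mathbb E\operatorname{tr}B_-^4=\mathbb E\operatorname{tr}B^3B_-=n(n-1)\,\mathbb E\,B_{12}\,b_1'B_-b_2. \tag{6.9}$$
We show that the right side is at least $-o(1)$, by comparing it with the mean of a product of two nonnegative definite kernels.

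Deleting observation $k$ from $L$ replaces $A_{ij}$ by $A_{ij}-A_{ik}A_{kj}/A_{kk}$. This changes each remaining entry of $B$ by $O_\prec(n^{-3/2})$. Let $B^\circ$ be the version of $B$ with observations 1 and 2 deleted. Let $b(x_1)$ be the first column of the version with observation 2 deleted, and $b(x_2)$ the second column of the version with observation 1 deleted. We pad all three with zeros. Given $x_3,\dots,x_n$, the same function $b$ occurs in both columns. Moreover,
$$|B-B^\circ|\prec n^{-1/2},\qquad|b_i-b(x_i)|\prec n^{-1}\quad(i=1,2).$$

The map $B\mapsto B_-$ is 1-Lipschitz in the Euclidean norm. Put $\phi(x)=\sqrt n\,(B^\circ_-)^{1/2}b(x)$, so that $|\phi(x_1)|\prec1$. Part 4 of Lemma 6.1 now gives
$$n^2B_{12}\,b_1'B_-b_2=\frac{(x_1'Hx_2)^2}{n}\,\phi(x_1)'\phi(x_2)+O_\prec(n^{-1/2}). \tag{6.10}$$

On $L^2$ of the law of $x$, define $Sf=n^{-1/2}\mathbb Ef(x)xx'$. Put $\mathcal H(M)=HMH$ and $\Phi=(\mathrm{Id}-T)^{-1}$. The integral operator with kernel $(x_1'Hx_2)^2/n$ is $S^*\mathcal HS$.

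The operator $S^*S$ has kernel $(x_1'x_2)^2/n$, so its Hilbert–Schmidt norm is bounded. Hence it has at most $C\sqrt n$ orthonormal eigenfunctions $f_l$ with eigenvalues above $n^{-1/4}$. By (6.2), $\|Sf_l\|\le Cn^{-1/2}$. Part 4 therefore shows that $S^*(\mathcal H-\Phi)Sf_l$ has $L^2$ norm $O_\prec(n^{-1/2})$. Thus $S^*(\mathcal H-\Phi)S$ has norm $O_\prec(n^{-1/4})$ on the span of the $f_l$. Its compression to the orthogonal complement satisfies the same bound, because $\|H\|\prec1$. Since $\Phi$ is positive definite,
$$S^*\mathcal HS\succeq-O_\prec(n^{-1/4}).$$

Now integrate (6.10) over $x_1$ and $x_2$, and apply this inequality to each coordinate of $\phi$. By (6.9), $\mathbb E\operatorname{tr}B_-^4\to0$. Since $\max_i|A_{ii}-1|\prec n^{-1/2}$, Step 1 is proved.

*Step 2: the maximizer.* We work on the event of Step 1. If $(A\circ A)\delta=h$, then $|\delta|\le2|h|$ and $A_{ii}^2|\delta_i|\le|h_i|+|b_i||\delta|$. So $(A\circ A)^{-1}$ has norm $O_\prec(1)$ with respect to the maximum norm $|\cdot|_\infty$.

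For $|\delta|_\infty\le n^{-2/5}$, the point $V_0+\operatorname{diag}(\delta)$ lies in the domain of (2.1) w.o.p. By the Neumann series, the gradient there is
$$g-(A\circ A)\delta+e(\delta),\qquad|e(\delta)|_\infty\le2\|A\|^3|\delta|_\infty^2\prec n^{-4/5}.$$
Hence the continuous map $\delta\mapsto(A\circ A)^{-1}\{g+e(\delta)\}$ sends this cube into itself. Brouwer's theorem gives a stationary point, and it satisfies $|\delta|_\infty\prec n^{-1/2}$ and $|\delta|\le2|g|+o_p(1)$.

At every point of the domain, the null space of the Hessian is $\{h:K'\operatorname{diag}(h)K=0\}$. This space is trivial by Step 1. So (2.1) is strictly concave, and the stationary point is its unique maximizer. $\square$

### The proofs of Theorems 3.1 and 3.2

Fix $s_0\in(\tau,1)$ and let $\cosh2\theta_0=1/s_0$. We work on the event of Lemma 6.3. Let $L(\theta)$ be the matrix of Lemma 6.1 for $U(\theta)$. Its lower diagonal blocks are
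$$P_\theta'\operatorname{diag}(|x_i|^2/n,\ |y_i|^2/n)P_\theta-J.$$
Form $\hat L(\theta)$ by replacing $|x_i|^2/n$ and $|y_i|^2/n$ with $1-v_i$ and $1-w_i$. Then $\|\hat L-L\|\prec n^{-1/2}$.

By (6.8), the upper left block of $\hat L$ is $s^{-1}\Xi\Lambda\Xi'$. Here $\Lambda=\operatorname{diag}(\pm\rho_0,\dots,\pm\rho_{j_*})$, and $\Xi$ is nonrandom, free of $\theta$, and has $2(j_*+1)$ orthonormal columns. Let $\hat G$ be the upper left block of $\hat L^{-1}$, and put
$$\Omega(\theta)=\Xi'\hat G\Xi,\qquad e(\theta)=\|\Omega(\theta)-I\|.$$

Applying (F4) to $\sum(x_ix_i'-I)$ gives $\|X\|\prec\sqrt n$, and similarly $\|Y\|\prec\sqrt n$. So every $\theta$-derivative of $L$ and $\hat L$ has norm $O_\prec(1)$ on $[0,\theta_0]$. Apply Lemma 6.1 on a grid of mesh $n^{-1}$ and use the Neumann series. Uniformly in $\theta\in[0,\theta_0]$, we obtain w.o.p.
$$\operatorname{ind}\hat L=n,\qquad\|\hat L^{-1}\|\prec1,\qquad e(\theta)\prec\sqrt{(j_*+1)/n}. \tag{6.11}$$
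By A1, $e(\theta)$ tends to zero uniformly, so $\Omega$ is positive definite.

Let $\hat L_0$ be $\hat L$ with its upper left block set to zero. We compute its index in two ways. First, pad $\Xi$ with zero rows, and apply (F1) to both diagonal blocks of each of
$$\begin{pmatrix}\hat L&\Xi\\\Xi'&s\Lambda^{-1}\end{pmatrix},\qquad\begin{pmatrix}\Omega^{-1}&I\\I&s\Lambda^{-1}\end{pmatrix}.$$
This gives $\operatorname{ind}\hat L_0=n+\operatorname{ind}(s\Omega^{-1}-\Lambda)$.

Second, let $s<1$. The substitution $(f_i,g_i)'=P_\theta\xi_i$ maps $\{\xi:\sum U_i\xi_i=0\}$ bijectively onto $\{X'f=0,\ Y'g=0\}$. By (6.8), it turns the quadratic form of the lower right block into $Q_s/(1-s^2)$. Hence (F2) gives $\operatorname{ind}\hat L_0=p+q+2+\operatorname{ind}Q_s$. Comparing the two expressions, we get
$$\hat j(s)+1=\operatorname{ind}(s\Omega^{-1}-\Lambda).$$

Since $\|s\Omega^{-1}-sI\|\le2e(\theta)$, Weyl's inequality shows that, for all $j\ge0$ and $s\in[s_0,1)$,
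$$\rho_j>s+2e(\theta)\ \Rightarrow\ \hat j(s)\ge j,\qquad\rho_j<s-2e(\theta)\ \Rightarrow\ \hat j(s)<j. \tag{6.12}$$
Theorem 3.1 and Theorem 3.2(1) follow from (6.11) and (6.12).

For Theorem 3.2(2), choose $s_0<\liminf\rho_j$, and let $\theta_j$ correspond to $s=\rho_j$. By (6.11) and (6.12), it suffices to prove that $e(\theta)=O_p(n^{-1/2})$ uniformly over $|s-\rho_j|\le n^{-2/5}$. In this range $|\theta-\theta_j|\le Cn^{-1/5}$.

By (6.11), $\|d^3\Omega/d\theta^3\|\prec1$. Taylor's formula with step $n^{-1/6}$ gives
$$\sup\|d\Omega/d\theta\|\le Cn^{1/6}\sup e+Cn^{-1/3}\sup\|d^3\Omega/d\theta^3\|\prec n^{-1/3}.$$
Thus $e(\theta)=e(\theta_j)+O_\prec(n^{-8/15})$ in the range considered.

Finally, let $D_i$ be the diagonal blocks of $\hat L-L$ at $\theta_j$. Lemma 6.3 gives $\sum|D_i|^2=O_p(1)$. For columns $u_1,u_2$ of $\Xi$, the Neumann series and the Cauchy–Schwarz inequality give
$$|u_1'(\hat G-G)u_2|\le\Big(\sum_i|D_i|^2\Big)^{1/2}\Big(\sum_i|F_i'u_1|^2|F_i'u_2|^2\Big)^{1/2}+O_\prec(n^{-1}).$$
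By part 2 of Lemma 6.1, both this quantity and $u_1'(G-I)u_2$ are $O_p(n^{-1/2})$. Since $j_*$ is bounded, $e(\theta_j)=O_p(n^{-1/2})$. $\square$

### The proof of Theorem 3.3

We may assume $\kappa(c+d)<1$. Otherwise, use only a fraction of the coordinates of each set, chosen so that the corresponding threshold lies in $(\rho,1)$, and let the other coordinates of $z_0$ be independent standard normal variables.

We construct priors on $\mathcal P_0$ and $\mathcal P_1$ and bound from below the sum of the two error probabilities. Reveal $\zeta_1,\dots,\zeta_n$, and put $m=\sum\zeta_i$ and $m_0=\lfloor n/\kappa\rfloor$. For large $n$, the event $|m-m_0|\le\sqrt n$ has probability at least $1/2$. So it suffices to treat normal samples of size $m$, uniformly in this range, with priors that do not depend on $m$.

*Step 1: the priors.* Let $Z_x:m\times p$ and $Z_y:m\times q$ be the standardized data. Under the null hypothesis they are independent standard normal matrices. Under the alternative, corresponding rows have cross-covariance $\rho\,u_xu_y'/(|u_x||u_y|)$. The coordinates of $u_x$ are independent $\mathrm N(0,a_k)$ variables, where
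$$a_k=\frac{m_0-p}{(m_0-k)(m_0-k+1)},\qquad\text{so that}\qquad(m_0-k+1)a_k+\sum_{l>k}a_l=1. \tag{6.13}$$
The vector $u_y$ is independent of $u_x$ and is defined with $q$ in place of $p$. We draw these vectors under both hypotheses, and denote the two joint laws by $\Pr_0$ and $\Pr_1$.

Next we apply a diffuse triangular transformation, as in Hunt–Stein arguments. If $Z_k$ is the $k$th column of $Z_x$, the observed column is
$$X_k=Z_k+\sum_{l<k}t_{lk}X_l,$$
with independent $t_{lk}\sim\mathrm N(0,K_k^2)$. This does not change the canonical correlations.

Let $e_k$ be the residual of $Z_k$ on the preceding columns. Replacing $Z_k$ by $e_k$ amounts to shifting $(t_{lk})_{l<k}$ by a vector independent of it. Choosing $K_2,K_3,\dots$ successively large enough, we make the cost of each replacement at most $n^{-2}$ in total variation. We do the same for $y$. Up to $o(1)$ in total variation, the data are then a randomized function of the residuals, and this function is the same under both hypotheses.

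Write $Z_x=O_xR_x$ and $Z_y=O_yR_y$ for the Gram–Schmidt decompositions. It remains to consider events $\mathcal A$ determined by $O_x$, $O_y$ and the diagonals of $R_x$ and $R_y$, together with independent randomization.

*Step 2: the signal direction is nearly uniform.* Under either hypothesis, the entries of the upper triangular matrix $R_x=(r_{kl})$ are independent, with $r_{kk}^2\sim\chi^2_{m-k+1}$ and $r_{kl}\sim\mathrm N(0,1)$ for $l>k$. They are also independent of $O_x$ and $u_x$.

Put $g=R_xu_x$. Condition on the diagonal of $R_x$, on its rows below the $k$th, and on the coordinates of $u_x$ after the $k$th. Then $g_k$ is centered normal with variance
$$\sigma_k^2=r_{kk}^2a_k+\sum_{l>k}u_{x,l}^2.$$
By (6.13), $\|\sigma_k^2-1\|_4\le Cn^{-1/2}$ and $\|\sigma_k^{-2}\|_2\le C$. By the chain rule and convexity, the mean relative entropy of $g$ given the diagonal, with respect to $\mathrm N(0,I_p)$, is at most
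$$\tfrac12\sum_k\mathbb E(\sigma_k^2-1-\log\sigma_k^2)\le\tfrac12\sum_k\mathbb E\frac{(\sigma_k^2-1)^2}{\sigma_k^2}\le C.$$
Let $f_x$ be the conditional density of $\omega_x=g/|g|$ given the diagonal, relative to the uniform law and evaluated at $\omega_x$. The entropy bound implies $f_x=O_p(1)$ under both hypotheses. The same holds for $\omega_y$ and $f_y$.

*Step 3: comparison of likelihood ratios.* Put $\xi=Z_xu_x/|u_x|$ and $\eta=Z_yu_y/|u_y|$. Write $|\xi|=\sqrt m(1+\alpha)$ and $|\eta|=\sqrt m(1+\beta)$. The cosine of the angle between these vectors is $t=\omega_x'O_x'O_y\omega_y$. Then
$$\frac{d\Pr_1}{d\Pr_0}=(1-\rho^2)^{-m/2}\exp\left[\frac{m\{2\rho t(1+\alpha)(1+\beta)-\rho^2(1+\alpha)^2-\rho^2(1+\beta)^2\}}{2(1-\rho^2)}\right].$$
Let $\psi(t)$ be the mean of this expression over independent $\chi_m$ lengths $|\xi|$ and $|\eta|$.

The quantity in braces equals $2\rho t-2\rho^2+2\rho(t-\rho)(\alpha+\beta)+O(\alpha^2+\beta^2)$. Under $\Pr_1$, each of $\alpha$, $\beta$ and $t-\rho$ is $O_p(m^{-1/2})$. On such a range, changing the lengths alters the ratio by only a bounded factor. Hence, on an event of $\Pr_1$-probability at least $3/4$, the ratio is at most $C\psi(t)$ and $f_x,f_y\le C$. Integrating out $\omega_x$ and $\omega_y$ under $\Pr_0$ gives
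$$\Pr\nolimits_1(\mathcal A)\le\tfrac14+C\,\mathbb E_0(1_{\mathcal A}\mathcal L),\qquad\mathcal L=\iint\psi(\omega_1'O_x'O_y\omega_2)\,d\omega_1\,d\omega_2, \tag{6.14}$$
where the integrals use the uniform laws on the unit spheres.

*Step 4: the second moment.* The variable $\mathcal L$ is the likelihood ratio of the sample canonical correlations, which was studied by Johnstone and Onatski (2020). We bound its second moment directly.

Let $d_l$ be the dimension of the space of spherical harmonics of degree $l$ on $\mathbb R^m$, and let $p_l$ be the Gegenbauer polynomial with $p_l(1)=1$. Expand $\psi=\sum_l\lambda_ld_lp_l$. For a normalized harmonic $h$ of degree $l$, we have $\lambda_l=\mathbb E_1h(\xi/|\xi|)h(\eta/|\eta|)$. Under the normal law, $h(\xi/|\xi|)$ is orthogonal to all polynomials of degree less than $l$. So Mehler's formula gives $|\lambda_l|\le\rho^l$.

Under $\Pr_0$, the frames $O_x$ and $O_y$ are independent and uniform. Orthogonality of the harmonics therefore gives
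$$\mathbb E_0\mathcal L^2=\sum_l\lambda_l^2d_l\,\mu_l(p)\mu_l(q),$$
where $\mu_l(p)$ is the mean of $p_l$ at the inner product of two independent uniform unit vectors in $\mathbb R^p$. This mean vanishes for odd $l$.

For even degrees, $p_{2k}(t)={}_2F_1(-k,k+\frac m2-1;\frac{m-1}2;1-t^2)$. Here $1-t^2$ has the beta distribution with parameters $\frac{p-1}2$ and $\frac12$. The Pfaff–Saalschütz sum and the usual formula for $d_l$ give, in rising factorials,
$$\mu_{2k}(p)=\frac{(\frac12)_k(\frac{m-p}2)_k}{(\frac{m-1}2)_k(\frac p2)_k},\qquad d_{2k}=\Big(1+\frac{4k}{m-2}\Big)\frac{(\frac{m-2}2)_k(\frac{m-1}2)_k}{k!\,(\frac12)_k}.$$
Since $p+q\le m$, we have $(\frac{m-q}2)_k/(\frac p2)_k\le\{(m-q)/p\}^k$, and likewise with $p$ and $q$ interchanged. Therefore
$$\mathbb E_0\mathcal L^2\le\sum_{k\ge0}(1+4k)\left\{\rho^4\,\frac{(m-p)(m-q)}{pq}\right\}^k\le C,$$
because the quantity in braces tends to $(\rho/\tau)^4<1$.

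By (6.14) and the Cauchy–Schwarz inequality, $\Pr_1(\mathcal A)\le\frac14+C\Pr_0(\mathcal A)^{1/2}$. Hence $\Pr_0(\mathcal A)+\Pr_1(\mathcal A^c)$ is bounded below by a positive constant, uniformly in $\mathcal A$. This proves the first assertion. The second follows by comparing an estimator of $\rho_1$ with $\rho/2$. $\square$

## References

[1] Bao, Z., Hu, J., Pan, G. and Zhou, W. (2019). Canonical correlation coefficients of high-dimensional Gaussian vectors: finite rank case. *Ann. Statist.*, **47**, 612–640.

[2] Bykhovskaya, A. and Gorin, V. (2023). High-dimensional canonical correlation analysis. arXiv:2306.16393.

[3] Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

[4] Fan, Z., Ma, R., Paquette, E. and Wang, Z. (2026). Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.

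[5] Fujikoshi, Y. (2017). High-dimensional properties of AIC, BIC and $C_p$ for estimation of dimensionality in canonical correlation analysis. *SUT J. Math.*, **53**, 59–72.

[6] Fujikoshi, Y. and Veitch, L. G. (1979). Estimation of dimensionality in canonical correlation analysis. *Biometrika*, **66**, 345–351.

[7] Gunderson, B. K. and Muirhead, R. J. (1997). On estimating the dimensionality in canonical correlation analysis. *J. Multivariate Anal.*, **62**, 121–136.

[8] Johnstone, I. M. and Onatski, A. (2020). Testing in high-dimensional spiked models. *Ann. Statist.*, **48**, 1231–1254.

[9] Junge, M. and Xu, Q. (2003). Noncommutative Burkholder/Rosenthal inequalities. *Ann. Probab.*, **31**, 948–995.

[10] Ma, Z. and Yang, F. (2023). Sample canonical correlation coefficients of high-dimensional random vectors with finite rank correlations. *Bernoulli*, **29**, 1905–1932.

[11] Niu, C., Liao, Z., Ling, Z. and Mahoney, M. W. (2025). Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. arXiv:2502.13583.

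[12] Saade, A., Krzakala, F. and Zdeborová, L. (2014). Spectral clustering of graphs with the Bethe Hessian. *Adv. Neural Inf. Process. Syst.*, **27**, 406–414.

[13] Saunderson, J., Chandrasekaran, V., Parrilo, P. A. and Willsky, A. S. (2012). Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM J. Matrix Anal. Appl.*, **33**, 1395–1416.

[14] Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.*, **41**, 3081–3111.

[15] von Soosten, P. and Warzel, S. (2019). Random characteristics for Wigner matrices. *Electron. Commun. Probab.*, **24**, paper no. 75.
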